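# A short proof of the fairness and efficiency trade-off for strategyproof matching under hereditary constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional constraints make it hard for a matching mechanism to respect colleges' priorities without wasting seats. Cho et al. (2024) prove a strong form of this conflict: for some hereditary constraints, no strategyproof mechanism is fair and satisfies the very weak *no vacant college* property. Their proof lists the admissible matchings along a chain of seven preference profiles. We prove the same theorem from the definitions with three profiles and one appeal to symmetry. Fairness is used at only one profile, and no list of admissible matchings is needed. We also show that the underlying market, which has two students and four colleges, cannot be made smaller. With one student, or with at most three colleges, the three requirements are compatible under every hereditary constraint.

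## 1 Introduction

Since the work of Gale and Shapley [5], two-sided matching has been the standard framework for assigning students to colleges. Many applications restrict how students may be distributed across colleges, in ways that individual maximum quotas cannot express (see Aziz et al. [2] for a survey). A broad class of such restrictions is that of *hereditary* constraints, under which lowering the enrollment of any college preserves feasibility.

One would like a mechanism to be strategyproof, fair (free of justified envy), and reasonably efficient. Under maximum quotas, Deferred Acceptance is strategyproof and fair and wastes no seat [5, 10]. Under hereditary constraints, fairness can force a seat to be wasted [6], although weaker efficiency requirements remain attainable if incentives are ignored [1, 6]. Wakasugi et al. [11] study how fairness and nonwastefulness can be relaxed together.

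Strategyproofness makes the conflict much worse. Cho et al. [4] show that, under general hereditary constraints, it is incompatible with the combination of fairness and weak nonwastefulness. The main impossibility theorem of Cho et al. [3, Theorem 4.2] replaces weak nonwastefulness by the still weaker *no vacant college* property. This property only forbids leaving a college completely empty when an unmatched student wants it and can feasibly be added.

The first goal of this paper is a simpler proof of the latter theorem. We keep the market of [3], but start from a symmetric profile at which no fair feasible matching assigns both students. The unmatched student then reports only her last acceptable college, and the other student reports only her first choice. These two changes give a contradiction.

Our second goal is to show that neither the number of students nor the number of colleges can be reduced. This result is independent of the first. The other results of [3], on cut-off nonwastefulness and on relaxed fairness, are not treated here.

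## 2 Model

We use the model of [3]. A market consists of the following data.

- $S$ is a set of $n$ students, and $C$ is a set of $m$ colleges.
- $X\subseteq S\times C$ is the set of available contracts.
- Each college $c$ has a strict order $\succ_c$ on the students $s$ with $(s,c)\in X$.
- $F\subseteq \mathbf Z_+^m$ is a finite set of feasible enrollment vectors.

Each student $s$ reports a strict order $\succ_s$ on $\{c\mid (s,c)\in X\}\cup\{\emptyset\}$, where $\emptyset$ stands for being unmatched. She *lists* $c$ if $c\succ_s\emptyset$. We write a preference as the sequence of listed colleges, best first, and order the unlisted colleges in any fixed way. A *profile* $\succ_S$ contains one preference for each student.

A *matching* is a set $Y\subseteq X$ in which each student has at most one contract, and only with a college that she lists. Let $Y(s)$ be the college of $s$, or $\emptyset$ if she has none. A college with no student is *vacant*. The matching is *feasible* if its enrollment vector lies in $F$.

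**Definition 2.1 (heredity).** $F$ is *hereditary* if it contains the zero vector, and $\nu\in F$ implies $\nu'\in F$ for every $\nu'\in\mathbf Z_+^m$ with $\nu'\le\nu$.

**Definition 2.2 (fairness).** Student $s$ has *justified envy* toward $s'$ in $Y$ if some $(s',c)\in Y$ satisfies $c\succ_s Y(s)$ and $s\succ_c s'$. A matching without justified envy is *fair*.

**Definition 2.3 (no vacant college).** A feasible matching $Y$ has the *no vacant college* property if there is no unmatched student $s$ who lists a vacant college $c$ such that $Y\cup\{(s,c)\}$ is feasible.

A *mechanism* for a market maps each profile to a feasible matching. It has one of the two preceding properties if all of its outputs do.

**Definition 2.4 (strategyproofness).** A mechanism is *strategyproof* if at no profile can a student, by changing only her own report, obtain an outcome that she strictly prefers under her original preference.

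Finally, a feasible matching $Y$ is *weakly nonwasteful* [6] if $Y\cup\{(s,c)\}$ has an infeasible enrollment vector whenever $c\succ_s Y(s)$. Definition 2.3 is the special case of this condition in which $s$ is unmatched and $c$ is vacant.

## 3 Existing mechanism

This section is needed only for the positive result, Theorem 4.2.

A nonempty family $K$ of subsets of $C$ is a *matroid* if it is closed under taking subsets and, for all $T,U\in K$ with $|T|<|U|$, some $u\in U\setminus T$ satisfies $T\cup\{u\}\in K$. The indicator vectors of the members of a matroid form a hereditary M$^\natural$-convex set [9]. For such sets, the Generalized Deferred Acceptance mechanism (GDA) is strategyproof and fair [8], and it is weakly nonwasteful [7, Theorem 1]. We use these results in the following form.

**Fact 3.1 ([7, 8]).** *If $F$ is the set of indicator vectors of the members of a matroid on $C$, then GDA is strategyproof, is fair, and has the no vacant college property.*

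## 4 Existence of a fair and strategyproof mechanism

We first prove the impossibility theorem, and then turn to smaller markets.

**Theorem 4.1 (Cho et al. [3]).** *There is a market with two students, four colleges, and hereditary constraints in which no mechanism satisfies fairness, strategyproofness, and the no vacant college property.*

**Table 1: Profiles used for Theorem 4.1**

| profile | $s_1$ | $s_2$ | conclusion |
|---|---|---|---|
| $\succ_S^1$ | $a\,b\,b'$ | $b\,a\,a'$ | one student, say $s_1$, is unmatched |
| $\succ_S^2$ | $b'$ | $b\,a\,a'$ | $s_2$ does not get $b$ |
| $\succ_S^3$ | $b'$ | $b$ | contradiction |

*Proof.* Let $S=\{s_1,s_2\}$, $C=\{a,a',b,b'\}$, and $X=S\times C$. Each college has one seat, and the occupied colleges must all lie in $\{a,a'\}$ or all lie in $\{b,b'\}$. These constraints are hereditary. Colleges $a,a'$ prefer $s_2$, and colleges $b,b'$ prefer $s_1$. Suppose that a mechanism has all three properties, and consider the profiles in Table 1.

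At $\succ_S^1$, some student is unmatched. Otherwise, either $s_1$ gets $a$ and $s_2$ gets $a'$, or $s_2$ gets $b$ and $s_1$ gets $b'$. In both cases the student at the primed college has justified envy toward the other. Exchanging the two students and the letters $a$ and $b$ preserves the market and this profile, so we may assume that $s_1$ is unmatched.

At $\succ_S^2$, student $s_1$ is still unmatched, since otherwise she would gain at $\succ_S^1$ by reporting $b'$. Hence $s_2$ does not get $b$: if she did, $s_1$ could be added to the vacant college $b'$.

At $\succ_S^3$, student $s_2$ still does not get $b$, since otherwise she would gain at $\succ_S^2$ by reporting $b$. So $s_2$ is unmatched, and no college other than $b'$ is occupied. She can therefore be added to the vacant college $b$, which contradicts the no vacant college property. ∎

The theorem extends to all $n\ge2$ and $m\ge4$ by adding students and colleges that have no contracts. It also implies the impossibility result of [4], because weak nonwastefulness implies the no vacant college property.

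Table 2 compares this argument with the proof in [3], the only earlier proof of Theorem 4.1 that we know of.

**Table 2: Comparison of the two proofs** (parentheses give the counts when the symmetric case is also written out)

| | proof in [3] | proof above |
|---|---|---|
| profiles examined | 7 | 3 (5) |
| applications of strategyproofness | 6 | 2 (4) |
| profiles at which fairness is used | 3 | 1 (1) |
| profiles at which all admissible matchings are listed | 7 | 0 (0) |

Several ingredients come from earlier work.

- The market is that of [3], whose colleges $c_1,c_2,c_3,c_4$ are our $b,b',a,a'$. The two deviations to a single college also occur at the start of the chain in [3]. We have not been able to examine the proof of the weaker theorem in [4], where these ingredients may already appear.
- The opposed preferences and priorities on $a$ and $b$ follow an example of Kamada and Kojima [6].
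- Letting the loser at a symmetric profile manipulate is a standard device, used for instance in [3, Theorem 4.1].

The ingredient not found in [3] is the profile $\succ_S^1$. Each student's third choice is compatible with the other's first choice, which protects her from being unmatched. Her second choice makes it unfair to match both students. This single profile replaces the middle of the chain and makes its two ends mirror images.

Next, we show that no smaller market can be used. Only one family of constraints is not covered by Fact 3.1: two colleges $a$ and $b$ can be occupied together, while a third college $c$ can be occupied only alone. For this case, say that $c$ is *open to* $s$ if

- $(s,c)\in X$,
- no student other than $s$ lists $a$ or $b$, and
- no student $s'$ with $s'\succ_c s$ lists $c$.

Whether $c$ is open to $s$ does not depend on her own report.

> **Mechanism 1**
>
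> 1. Let $Y$ be the output of GDA for the matroid of all subsets of $\{a,b\}$.
> 2. If $c$ is open to some student $s$ with $c\succ_s Y(s)$, return $\{(s,c)\}$. Otherwise, return $Y$.

At most one student meets the condition in Step 2. Indeed, two such students would both list $c$, and then $c$ would not be open to the one it ranks lower.

**Theorem 4.2.** *Every market with hereditary constraints and with $n=1$ or $m\le3$ admits a mechanism that satisfies fairness, strategyproofness, and the no vacant college property.*

*Proof.* If $n=1$, give the student her best listed college to which she can feasibly be assigned, if there is one. All three properties are immediate.

Let $m\le3$, and let $K$ be the family of subsets of $C$ whose indicator vectors lie in $F$. We assign at most one student to each college. Adding a student to a vacant college keeps the enrollment vector in $\{0,1\}^m$, so the no vacant college property is the same for $F$ as for $F\cap\{0,1\}^m$. If $K$ is a matroid, Fact 3.1 therefore applies.

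Otherwise, there are $T,U\in K$ with $|T|<|U|$ such that $T\cup\{u\}\notin K$ for every $u\in U\setminus T$. Heredity gives $T\not\subseteq U$, so $T\ne\emptyset$ and $U\ne C$. Since $m\le3$, we can write $T=\{c\}$, $U=\{a,b\}$, and $C=\{a,b,c\}$. Thus $K$ consists of $\{c\}$ and the subsets of $\{a,b\}$. We use Mechanism 1, whose outputs are feasible.

*Strategyproofness.* If one student receives $c$, no other student lists $a$ or $b$, so all the others were already unmatched in $Y$. Consequently, each student $s$ receives the better of $Y(s)$ and $c$ when $c$ is open to her, and receives $Y(s)$ otherwise. A misreport cannot change whether $c$ is open to her. By Fact 3.1, it cannot improve $Y(s)$ either.

*Fairness.* The matching $Y$ is fair by Fact 3.1. If $\{(s,c)\}$ is returned, no student whom $c$ ranks above $s$ lists $c$.

*No vacant college.* If $\{(s,c)\}$ is returned, nobody can be added to $a$ or $b$. Suppose that $Y$ is returned. By Fact 3.1, no unmatched student lists a vacant college in $\{a,b\}$. If $Y\neq\emptyset$, nobody can be added to $c$. If $Y=\emptyset$, then nobody lists $a$ or $b$. In that case nobody lists $c$ either, since otherwise Step 2 would have assigned $c$ to the highest-ranked student who lists it. ∎

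## 5 Conclusions and future work

We derived the main impossibility theorem of Cho et al. [3] from one symmetric profile and two deviations. We also determined the market sizes to which it applies. For $n,m\ge1$, fairness, strategyproofness, and the no vacant college property are compatible in every market with $n$ students, $m$ colleges, and hereditary constraints if and only if $n=1$ or $m\le3$. Mechanism 1 shows that M$^\natural$-convexity is not necessary for compatibility. A natural next step is to characterize the hereditary constraints under which the three properties are compatible for all colleges' preferences.
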